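\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\vx}{\bm{x}}
\newcommand{\vd}{\bm{\delta}}
\newcommand{\ve}{\bm{\varepsilon}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\sR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{Simplifying and Correcting the Certificate of Dual Randomized
Smoothing via Gaussian Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dual Randomized Smoothing (DRS) classifies an image by adding the smoothed
class probabilities of two disjoint sub-images. Its main theorem, due to Xia,
Yu, Jiang and Ding, asserts an $\ell_2$ certified radius $R$ computed from the
top two classes. However, the theorem is false as stated: we give a
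$1000$-class example in which the prediction changes strictly inside that
radius. This paper gives a short, self-contained proof of a corrected theorem.
The published radius holds unchanged whenever the two probabilities of the top
class sum to at least one, which is the condition that the DRS algorithm tests
before it certifies. The proof covers the probability of the remaining classes
by two subsets of the line of equal length. At all other inputs the radius
$2R/\sqrt5$ holds, and the constant $2/\sqrt5$ is best possible. The radius
used in the DRS experiments is valid and has a three-line proof.
\end{abstract}

\section{Introduction}

Small perturbations can change the prediction of an accurate neural network
\citep{szegedy}. Randomized Smoothing (RS) protects against them by voting over
Gaussian perturbations of the input, and it certifies an $\ell_2$ ball on which
the winner of the vote is constant \citep{lecuyer,cohen}. To work with noise of
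lower dimension, \citet{xia} propose Dual Randomized Smoothing (DRS), which
smooths two disjoint parts of the input separately and adds the votes. Their
main result (their Theorem~2) is a certified radius $R$ for this classifier.

The published proof reduces to attacks in which, on each part, the runner-up
class gains exactly the probability that the top class loses. It then optimizes
over these attacks. However, the runner-up can also gain from the other
classes, and the theorem itself fails for this reason. A proof of the
unrestricted statement therefore cannot be given. We prove the exact published
radius in the regime where DRS issues certificates, and the best constant
multiple of it elsewhere. Neither the reduction nor the optimization is needed.
Writing $p_A^l,p_A^r$ for the probabilities of the top class on the two parts,
our contributions are:
\begin{itemize}
\item We prove the radius $R$ when $p_A^l+p_A^r\ge1$, for any number of
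classes, and the radius $2R/\sqrt5>0.89R$ otherwise (Theorem~\ref{thm:main}).
The two Gaussian lemmas that we use are proved here as well.
\item We prove in three lines the version of the theorem with estimated
probabilities (Proposition~\ref{prop:est}). The algorithm, the dimension
analysis and the experiments of \citet{xia} use this version, so the correction
does not affect them.
\item We show that $2/\sqrt5$ cannot be increased
(Proposition~\ref{prop:sharp}), and we give a counterexample to the published
statement that can be checked from six values of the normal distribution
function (Section~\ref{sec:num}).
\end{itemize}

\section{Related Work}

\textbf{Randomized smoothing.} \citet{lecuyer} obtain certificates from
differential privacy. \citet{cohen} find the tight Gaussian certificate through
the lemma of \citet{np}, and show its tightness with half-space classifiers; our
counterexample is built from classifiers of the same kind. \citet{salman}
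shorten the proof by showing that the Gaussian quantile of a smoothed
probability is Lipschitz. Our Lemma~\ref{lem:shift} is this known bound. More
recently, \citet{khilji} refute and repair a different smoothing certificate,
in which noisy samples are filtered before the vote.

\textbf{Dual randomized smoothing.} The closest work is \citet{xia}, and we
know of no other proof or correction of their theorem. We keep three of their
ingredients: applying the RS bound to each part, a midpoint inequality for the
Gaussian distribution function (Equation~\ref{eq:mid} below), and passing from
the sum of two norms to the Euclidean norm. What we add is the covering argument
and the averaging argument of Section~\ref{sec:main}, together with the
counterexample. The method of \citet{sun} has the same name but concerns
input-dependent noise variance.

\section{Preliminary}

\subsection{Randomized Smoothing}

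Let $\gamma$ be the standard Gaussian measure on $\sR$, with density $\varphi$
and distribution function $\Phi$. We set $\Phi^{-1}(0)=-\infty$ and
$\Phi^{-1}(1)=+\infty$. All sets and classifiers are measurable.

\begin{lemma}[\citealp{cohen,salman}]\label{lem:shift}
Let $f$ be a deterministic or random classifier, $c$ a class, and
$p(\vx)=\sP(f(\vx+\ve)=c)$ with $\ve\sim\mathcal N(0,\sigma^2\bm I)$. Then
\[
\Phi\big(\Phi^{-1}(p(\vx))-\|\vd\|_2/\sigma\big)\le p(\vx+\vd)\le
\Phi\big(\Phi^{-1}(p(\vx))+\|\vd\|_2/\sigma\big).
\]
\end{lemma}

The standard short proof is in Appendix~\ref{app:shift}. The second lemma is an
instance of the classical bathtub principle \citep{liebloss}.

\begin{lemma}\label{lem:len}
If $E\subset\sR$ has length (Lebesgue measure) $L<\infty$, then
$\gamma(E)\le1-2\Phi(-L/2)$.
\end{lemma}

\begin{proof}
Integrate the pointwise inequality
$(\mathbf 1_{[-L/2,L/2]}-\mathbf 1_E)(\varphi-\varphi(L/2))\ge0$.
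\end{proof}

Taking $E=[u,-v]$ gives
\begin{equation}\label{eq:mid}
\Phi(u)+\Phi(v)\ge2\Phi\Big(\frac{u+v}2\Big)\qquad\text{whenever }u+v\le0.
\end{equation}

\subsection{Dual Randomized Smoothing}

Split the input as $\vx=(\vx^l,\vx^r)\in\sR^m\times\sR^n$. Let $f^l$ and $f^r$
be deterministic or random classifiers on the two parts, with values in a set
$\mathcal Y$ of $k\ge2$ classes. With centered isotropic Gaussian noises
$\ve^l,\ve^r$ of standard deviation $\sigma$, DRS predicts
\[
g(\vx)=\mathop{\arg\max}_{c\in\mathcal Y}S_c(\vx),\qquad
S_c(\vx)=\sP\big(f^l(\vx^l+\ve^l)=c\big)+\sP\big(f^r(\vx^r+\ve^r)=c\big).
\]
The scores $S_c$ sum to $2$, and they are continuous by Lemma~\ref{lem:shift}.
Fix $\vx$ and write $p_c^l,p_c^r$ for the two terms of $S_c(\vx)$. Let $c_A$ and
$c_B$ have the largest and second largest scores at $\vx$; in subscripts we
write $A$ and $B$. Theorem~2 of \citet{xia} asserts that $g(\vx+\vd)=c_A$
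whenever $\|\vd\|_2\le R$, where
\begin{equation}\label{eq:R}
R=\frac{\sigma}{\sqrt2}\Big(\Phi^{-1}(p_A^l)+\Phi^{-1}(p_A^r)
-2\Phi^{-1}(\tilde p/2)\Big),\qquad
\tilde p=\frac{p_A^l+p_A^r+p_B^l+p_B^r}{2}\in(0,1].
\end{equation}
We exclude the case $\{p_A^l,p_A^r\}=\{0,1\}$, in which this formula is
undefined.

\section{Certified Robustness via Gaussian Intervals}\label{sec:main}

\begin{theorem}\label{thm:main}
For arbitrary $f^l,f^r$ and $R$ as in Equation~\ref{eq:R}, let
\[
R^*=\begin{cases}R&\text{if }p_A^l+p_A^r\ge1,\\
2R/\sqrt5&\text{if }p_A^l+p_A^r<1.\end{cases}
\]
Then $c_A$ has the largest score at $\vx+\vd$ whenever $\|\vd\|_2\le R^*$, and
it is the only such class whenever $\|\vd\|_2<R^*$.
\end{theorem}

Thus $g(\vx+\vd)=c_A$ on the open ball, and on the closed ball if ties go to
$c_A$. As in RS, ties on the boundary do occur (Appendix~\ref{app:tight}).

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
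Rescale so that $\sigma=1$. If $p_A^l$ or $p_A^r$ is $0$, then $R=-\infty$ and
there is nothing to prove. If one is $1$ and the other is positive, then $S_A>1$
everywhere by Lemma~\ref{lem:shift}, so $c_A$ always wins. Assume therefore that
both lie in $(0,1)$.

Suppose that $S_c(\vx+\vd)\ge S_A(\vx+\vd)$ for some $c\ne c_A$. We show that
$\|\vd\|_2\ge R^*$; the claim on the closed ball then follows by continuity. For
$j\in\{l,r\}$ put
\[
a_j=\Phi^{-1}(p_A^j),\quad b_j=\Phi^{-1}(p_c^j),\qquad
s=\|\vd^l\|_2,\quad t=\|\vd^r\|_2,\quad \rho=s+t\le\sqrt2\,\|\vd\|_2 .
\]
Here $-\infty\le b_j\le-a_j$, because $p_A^j+p_c^j\le1$. By
Lemma~\ref{lem:shift},
\begin{equation}\label{eq:attack}
\Phi(a_l-s)+\Phi(a_r-t)\le\Phi(b_l+s)+\Phi(b_r+t),
\end{equation}
and since $c_B$ is the runner-up,
\begin{equation}\label{eq:mass}
\Phi(a_l)+\Phi(a_r)+\Phi(b_l)+\Phi(b_r)\le2\tilde p .
\end{equation}

\textbf{Case 1: $p_A^l+p_A^r\ge1$, that is, $a_l+a_r\ge0$.}
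Equation~\ref{eq:attack} forces $a_l-s\le b_r+t$ or $a_r-t\le b_l+s$. By
symmetry assume the first. Then $b_r$ is finite and
\begin{equation}\label{eq:order}
b_r\le-a_r\le a_l\le b_r+\rho\le\rho-a_r .
\end{equation}
So $I=[a_l,\,b_r+\rho]$ lies to the left of $J=[\rho-a_r,\,-b_l]$, where $J$ may
be empty or a half-line. Since $\Phi(-z)=1-\Phi(z)$, Equation~\ref{eq:attack}
gives $\gamma(J-s)\le\gamma(I-s)$. The ratio
$\varphi(z)/\varphi(z-s)=e^{s^2/2-sz}$ is nonincreasing, so if $\lambda$ is its
value at $z=\rho-a_r$, then
\[
\gamma(J)\le\lambda\,\gamma(J-s)\le\lambda\,\gamma(I-s)\le\gamma(I).
\]
Now use Equation~\ref{eq:mass}, cover $[a_l,-b_l]$ by $[a_l,\rho-a_r]$ and $J$,
and replace $J$ by $I$:
\[
2-2\tilde p\le\gamma[a_l,-b_l]+\gamma[b_r,-a_r]
\le\gamma[a_l,\rho-a_r]+\gamma\big(I\cup[b_r,-a_r]\big).
\]
The two intervals in the union share at most an endpoint, by
Equation~\ref{eq:order}. Both sets on the right therefore have length
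$L=\rho-a_l-a_r$, and Lemma~\ref{lem:len} gives
$2-2\tilde p\le2-4\Phi(-L/2)$. Hence $L\ge-2\Phi^{-1}(\tilde p/2)$, which says
that $\rho\ge\sqrt2R$. So $\|\vd\|_2\ge R$.

\textbf{Case 2: $a_l+a_r<0$.} By symmetry assume $s\le t$. Put $a=(a_l+a_r)/2$
and $b=\Phi^{-1}\big((p_c^l+p_c^r)/2\big)$. The map
$p\mapsto\Phi(\Phi^{-1}(p)+t)$ is concave on $[0,1]$, since its slope at
$p=\Phi(z)$ is $e^{-tz-t^2/2}$. Equations~\ref{eq:mid} and~\ref{eq:attack} and
this concavity give
\[
2\Phi(a-\rho/2)\le\Phi(a_l-s)+\Phi(a_r-t)\le\Phi(b_l+t)+\Phi(b_r+t)
\le2\Phi(b+t).
\]
So $b$ is finite and $a-b\le(s+3t)/2$. Next, Equations~\ref{eq:mid}
and~\ref{eq:mass} give $\Phi(a)+\Phi(b)\le\tilde p\le1$. Thus $a+b\le0$, and
Equation~\ref{eq:mid} yields $a+b\le2\Phi^{-1}(\tilde p/2)$. With the
Cauchy--Schwarz inequality we obtain
\[
\sqrt2R=2a-2\Phi^{-1}(\tilde p/2)\le a-b\le\frac{s+3t}2
\le\frac{\sqrt{10}}2\,\|\vd\|_2 ,
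\]
that is, $\|\vd\|_2\ge2R/\sqrt5$.
\end{proof}

In practice the probabilities are estimated by sampling. \citet{xia} then
replace $p_A^j$ by a lower bound $\underline{p_A^j}$ and $p_B^j$ by
$1-\underline{p_A^j}$, so that $\tilde p=1$. This gives their Equation~13, the
radius returned by their Algorithm~1. It follows from Lemma~\ref{lem:shift}
alone.

\begin{proposition}\label{prop:est}
Let $\underline{p_A^j}\in(0,1)$ satisfy $\underline{p_A^j}\le p_A^j$ for
$j\in\{l,r\}$. Then $g(\vx+\vd)=c_A$ whenever
\[
\|\vd\|_2<\underline R=\frac\sigma{\sqrt2}
\Big(\Phi^{-1}\big(\underline{p_A^l}\big)
+\Phi^{-1}\big(\underline{p_A^r}\big)\Big).
\]
\end{proposition}

\begin{proof}
Put $u_j=\Phi^{-1}(\underline{p_A^j})-\|\vd^j\|_2/\sigma$. Since
$\|\vd^l\|_2+\|\vd^r\|_2\le\sqrt2\|\vd\|_2$, we have $u_l+u_r>0$.
Lemma~\ref{lem:shift} gives
$S_A(\vx+\vd)\ge\Phi(u_l)+\Phi(u_r)>\Phi(u_l)+\Phi(-u_l)=1$, which is more than
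half of the total score.
\end{proof}

For $\|\vd\|_2=\underline R$ the same lines give $S_A(\vx+\vd)\ge1$, so $c_A$
still has the largest score.

\subsection{Analysis of the optimal constant}\label{sec:sharp}

The loss in Case~2 is necessary. In particular, taking $\kappa=1$ below refutes
the published statement under every rule for breaking ties.

\begin{proposition}\label{prop:sharp}
For every $\kappa>2/\sqrt5$ there are a number of classes $k$, deterministic
classifiers $f^l,f^r$, an input $\vx$ and a perturbation with
$\|\vd\|_2<\kappa R$ such that $S_B(\vx+\vd)>S_A(\vx+\vd)$.
\end{proposition}

\begin{proof}
Take $m=n=1$, $\sigma=1$ and $\vx=0$. (In higher dimensions the classifiers can
ignore the other coordinates.) Let $\alpha,\beta$ and $k>2$ satisfy
\begin{equation}\label{eq:param}
\alpha<-\beta,\qquad \frac2{k-2}<\Phi(\beta)<2\Phi(\alpha).
\end{equation}
Let both classifiers return $c_A$ on $(-\infty,\alpha]$, and let $f^r$ return
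$c_B$ on $[-\beta,\infty)$. For each classifier, cut the rest of the line into
$k-2$ intervals of equal Gaussian measure, one for each class other than $c_A$
and $c_B$. These classes have scores below $2/(k-2)$ at $\vx$, so $c_A$ is the
top class and $c_B$ is the runner-up. For $\vd=(s,t)$ we have
\begin{equation}\label{eq:example}
\begin{aligned}
S_A(\vd)-S_B(\vd)&=\Phi(\alpha-s)+\Phi(\alpha-t)-\Phi(\beta+t),\\
R&=\sqrt2\Big(\alpha-\Phi^{-1}\Big(\frac{2\Phi(\alpha)+\Phi(\beta)}4\Big)\Big).
\end{aligned}
\end{equation}

Fix $q\in(0,1/3)$ and $k>2+2/q$. For $0<\eta<q$, the values
$\alpha=\Phi^{-1}(q)$ and $\beta=\Phi^{-1}(2q-\eta)$ satisfy
Equation~\ref{eq:param}. With $u=\varphi(\Phi^{-1}(q))$ and
$v=\varphi(\Phi^{-1}(2q))$, Taylor expansion at $\eta=s=t=0$ gives
\[
S_A(\vd)-S_B(\vd)=\eta-us-(u+v)t+O(\eta^2+s^2+t^2),\qquad
R=\frac{\eta}{\sqrt8\,u}+O(\eta^2).
\]
Fix $\theta>1$ and take $\vd=\theta\eta\,(u,\,u+v)/(u^2+(u+v)^2)$. The score
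difference is $(1-\theta)\eta+O(\eta^2)$, which is negative for small $\eta$,
and
\[
\lim_{\eta\to0}\frac{\|\vd\|_2}{R}=\theta\sqrt{\frac8{1+(1+v/u)^2}} .
\]
The Gaussian tail estimate $\Phi(z)\sim\varphi(z)/|z|$ as $z\to-\infty$ gives
$\varphi(\Phi^{-1}(q))\sim q\sqrt{2\ln(1/q)}$, so $v/u\to2$ as $q\to0$. The limit
above thus tends to $\sqrt{8/10}=2/\sqrt5$ as $q\to0$ and $\theta\to1$. Choose
$q$ and $\theta$ so that it is below $\kappa$, and then choose $\eta$ small.
\end{proof}

\section{Numerical Result}\label{sec:num}

\textbf{An explicit counterexample.} In the construction of
Section~\ref{sec:sharp}, take $k=1000$, $\alpha=-3$, $\beta=-2.8$ and
$\vd=(0.005,\,0.01)$. The values needed, rounded to the last digit shown, are:
\begin{center}
\begin{tabular}{c|cccccc}
\toprule
$z$&$-3.01$&$-3.008$&$-3.005$&$-3$&$-2.8$&$-2.79$\\
\midrule
$10^3\,\Phi(z)$&1.30624&1.31487&1.32790&1.34990&2.55513&2.63540\\
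\bottomrule
\end{tabular}
\end{center}
Equation~\ref{eq:param} holds, and
$\tilde p/2<1.314\cdot10^{-3}<\Phi(-3.008)$. By Equation~\ref{eq:example},
\[
R>0.008\sqrt2>0.0113>0.0112>\|\vd\|_2,\qquad\text{yet}\qquad
S_A(\vd)<2.6342\cdot10^{-3}<2.6353\cdot10^{-3}<S_B(\vd).
\]

\textbf{The step that fails.} On the right part of this example, $c_A$ loses
about $4.4\cdot10^{-5}$ while $c_B$ gains about $8.0\cdot10^{-5}$. \citet{xia}
take these two amounts to be equal in the worst case, and rely on their
Equation~7,
\[
\Phi^{-1}(p_A)-\Phi^{-1}(p_A-\Delta p)\le\Phi^{-1}(p_B+\Delta p)-\Phi^{-1}(p_B).
\]
Their Appendix~A.2 derives it from convexity of $\Phi^{-1}$ on $[0,1]$. But
$\Phi^{-1}$ is strictly concave on $(0,1/2)$, so the inequality is false when
$0<p_A=p_B<1/2$ and $\Delta p>0$ is small.

\section{Conclusion}

The published DRS radius is valid whenever the top class holds at least half of
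the total score, and the reason is that a centered interval has the largest
Gaussian measure for its length. Without this condition the radius can be too
large, and $2/\sqrt5$ is the best factor that repairs it for all numbers of
classes. We have not determined the best factor for each fixed number of
classes. The radius that DRS computes from estimated probabilities needs no
correction.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:shift}}\label{app:shift}

We follow the Neyman--Pearson argument of \citet{cohen}. Take $\sigma=1$ and
$r=\|\vd\|_2>0$. Let $h(\bm z)=\sP(f(\vx+\bm z)=c)\in[0,1]$ and
$w(\bm z)=e^{\langle\vd,\bm z\rangle-r^2/2}$. Under the standard Gaussian law,
$p:=p(\vx)=\E[h]$ and $p(\vx+\vd)=\E[hw]$. If $p\in\{0,1\}$, then $h=p$ almost
everywhere and the claim is clear. Otherwise the half-space
$H=\{\bm z:\langle\vd,\bm z\rangle\ge-r\,\Phi^{-1}(p)\}$ has probability $p$ and
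equals $\{w\ge\lambda\}$ for some $\lambda$. Taking expectations in
$(\mathbf 1_H-h)(w-\lambda)\ge0$ gives
\[
p(\vx+\vd)=\E[hw]\le\E[\mathbf 1_Hw]=\sP(\ve+\vd\in H)
=\Phi\big(\Phi^{-1}(p)+r\big).
\]
The same argument applied to $1-h$ gives the lower bound. \qed

\subsection{Tightness of the radius in Case 1}\label{app:tight}

Take two classes, $m=n=1$, $\sigma=1$, $\vx=0$ and $a_l+a_r>0$. Let $f^j$ return
$c_A$ on $(-\infty,a_j]$ and $c_B$ elsewhere. Then $\tilde p=1$ and
$R=(a_l+a_r)/\sqrt2$. At $\vd=(t,t)$ with $t\ge0$, the score
$S_A=\Phi(a_l-t)+\Phi(a_r-t)$ equals $1$ when $\|\vd\|_2=R$ and is less than $1$
when $\|\vd\|_2>R$. So a tie occurs on the boundary, and neither the factor $1$
in Case~1 nor the radius of Proposition~\ref{prop:est} can be increased.

\end{document}
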